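# A Short Proof of the Equivalence of Gate Functions and Splines

Claude

*Autonomous unpublished manuscript*

## Abstract

DasGupta and Schnitger proved that the exponential function, the logarithm, the standard sigmoid, non-polynomial rational functions and non-polynomial roots are all equivalent to splines as gate functions. That is, a circuit of one kind and of size $s$ can be simulated by the other kind with error $2^{-s}$, polynomially larger size and proportional depth.

We give a short, self-contained proof. A single argument simulates splines by all five kinds of gates. It uses only that the gate function is non-polynomial, holomorphic and of polynomial growth in a half-plane. The mean value formula for finite differences supplies the monomials and a decaying function, and one explicit formula turns these into $|x|$.

## 1 Introduction

We study how far the approximation power of a feedforward network depends on its gate function. The model, and the theorem that we reprove, are due to DasGupta and Schnitger. We cite their full paper as [DS]; its conference version is (DasGupta and Schnitger, 1993). We begin with their definitions.

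**Definition 1.1** *Let $\Gamma$ be a class of real functions. A $\Gamma$-circuit is an acyclic directed graph with one sink, whose sources hold the variables $x_1,\dots,x_n$. Every other vertex $v$ receives the input $\sum_u w_{uv}y_u-t_v$, where the $y_u$ are the outputs of its predecessors, and the weights $w_{uv}$ and the threshold $t_v$ are rational. The sink outputs its input. The remaining non-source vertices are gates, and a gate $v$ applies a function $\gamma_v\in\Gamma$ to its input. Size counts the non-source vertices, and depth is the length of a longest path.*

**Definition 1.2** *A circuit has Lipschitz-bound $L$ over $D$ if its weights and thresholds have numerators and denominators of absolute value at most $L$, and the following holds for each gate $v$ as $x$ ranges over $D$. The outputs of $v$ lie in $[-L,L]$, and $\gamma_v$ is defined and $L$-Lipschitz on the set of points within distance $1$ of an input of $v$.*

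**Definition 1.3** *A 1-spline is a continuous function that equals a polynomial $p$ on some half-line $(-\infty,\xi]$ and a polynomial $q$ on $[\xi,\infty)$. The gates of a spline circuit are 1-splines with rational coefficients. For these circuits a bound on the size also bounds the degrees, and a Lipschitz-bound also bounds the numerators and denominators of the coefficients.*

**Definition 1.4** *We write $\Gamma_1\le\Gamma_2$ if there is a constant $k$ with the following property. Every $\Gamma_1$-circuit of size at most $s$, depth at most $d$, fan-in at most $2^s$ and Lipschitz-bound $2^s$ over $[-1,1]^n$ is approximated there, uniformly within $2^{-s}$, by a $\Gamma_2$-circuit of size at most $(s+1)^k$, depth at most $k(d+1)$ and Lipschitz-bound $2^{(s+1)^k}$. The classes are equivalent if $\Gamma_1\le\Gamma_2$ and $\Gamma_2\le\Gamma_1$.*

A bound on the fan-in is tacit in [DS], where the proof of Proposition 2.1 takes it to be $s$. Our bound is more generous, and every circuit meets it once $s$ is increased by $\lceil\log_2 n\rceil$. Remark 3.3 shows that some bound is necessary.

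**Theorem 1.1** (DasGupta and Schnitger) *The class $\{\gamma\}$ is equivalent to splines if $\gamma(x)$ is*

- **(a)** $e^x$,
- **(b)** $\ln x$,
- **(c)** *a real rational function other than a polynomial,*
- **(d)** $x^\alpha$ *for a real $\alpha\notin\{0,1,2,\dots\}$, or*
- **(e)** $\sigma(x)=1/(1+e^{-x})$.

The harder half is splines $\le\{\gamma\}$. In [DS], polynomials are extracted from a Taylor series by solving two linear systems, with the help of Chebyshev systems and Cramer's rule. The binary threshold is obtained by comparing a Riemann sum of about $s^{10}$ terms with an improper integral, and then powering twice. A suitable integrand is found separately for each gate function.

Three observations replace this work.

1. All five functions are holomorphic and of polynomial growth in a half-plane. By Cauchy's estimate some derivative decays, so no case analysis is needed.
2. A finite difference with a tiny step approximates $x^N\gamma^{(N)}(y)$. The same difference with a huge step shows that $\gamma^{(N)}(y)$ is not too small for some $y$. This gives the monomials without linear algebra and without knowing any Taylor coefficient.
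3. It suffices to compute the sign of $x$ up to a factor between two positive constants, because the binomial series divides that factor out. A dyadic sum does this, and no integral has to be approximated.

Several ingredients are borrowed. From [DS] we keep gate-by-gate replacement, geometrically spaced sample points, differentiation as a source of decay, and the reduction of the easier half to $\exp$ and $\ln$. Obtaining monomials from finite differences is standard (Pinkus, 1999), and De Ryck *et al.* (2021) bound the resulting weights for $\tanh$. The huge step is the usual argument for inequalities of Landau–Kolmogorov type. Approximating $|x|$ by a binomial series goes back to Lebesgue (1898), and the truncated series used here appears in (Björck and Bowie, 1971). Geometric scales underlie Newman's (1964) rational approximation of $|x|$, and Beigel *et al.* (1995) amplify a crude dyadic version of it.

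Later comparisons of gate functions prove different statements. Telgarsky (2017), Boullé *et al.* (2020) and Tang and Townsend (2026) compare rational gates with ReLU or smooth gates, but let the depth grow with the accuracy. So do Kratsios *et al.* (2026), who emulate $|x|$ with very general gates. Zhang *et al.* (2024) simulate ReLU networks in proportional depth, but with a class of gates that excludes $\exp$ and $\ln$. We know of no earlier proof of Theorem 1.1 other than the original one.

Section 2 reduces simulation to single gates. Section 2.1 proves $\{\gamma\}\le$ splines, and section 2.2 constructs the monomials and the decaying function. Section 3 constructs $|x|$ and finishes the proof, and section 4 concludes. We use only calculus and Cauchy's estimate for derivatives.

## 2 Simulating one gate at a time

Numbers, functions and circuits may depend on the parameter $s\ge1$. A quantity is *polynomially bounded* if its absolute value is at most $(s+1)^{O(1)}$, and *moderate* if its absolute value is at most $2^{(s+1)^{O(1)}}$. A product of polynomially many moderate numbers is moderate. A *moderate interval* is a compact interval with moderate endpoints.

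All bounds are uniform: the constants in a conclusion depend only on the constants in the hypotheses and on fixed objects such as $\gamma$.

**Definition 2.1** *A function $f$ is $\Gamma$-easy on a moderate interval $J$ if*

- **(i)** *its values and its Lipschitz constant on $J$ are moderate, and*
- **(ii)** *for every polynomially bounded $m$, it is approximated on $J$ within $2^{-m}$ by a $\Gamma$-circuit of bounded depth, polynomial size and moderate Lipschitz-bound over $J$.*

The next proposition contains all the rounding and error propagation that we need.

**Proposition 2.1** *Let $C$ be a circuit of depth $d$ and polynomial size, with real weights and thresholds, over a domain $D$. Assume that its fan-in, weights, thresholds and source values are moderate. Assume also that, for some moderate $M>0$, each gate function $\gamma_v$ is $\Gamma$-easy on an interval $J_v$ containing all points within $1/M$ of an input of $v$.*

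*Then, for every polynomially bounded $m$, the circuit $C$ is approximated on $D$ within $2^{-m}$ by a $\Gamma$-circuit of depth $O(d)$, polynomial size and moderate Lipschitz-bound over $D$.*

**Proof.** Enlarge $M\ge1$ so that it bounds the fan-in, the weights, the source values, and the values and Lipschitz constant of each $\gamma_v$ on $J_v$. Put $K=4M^3$. Choose a power of two $\varepsilon$ with $K^d\varepsilon\le\min(2^{-m},1/M)$. Since $d$ is at most the size, $1/\varepsilon$ can be taken moderate.

Round all weights and thresholds towards zero to multiples of $\varepsilon$. Replace each gate $v$ by a $\Gamma$-circuit that is within $\varepsilon$ of $\gamma_v$ on $J_v$. We claim that the output of a vertex $v$ at depth $i$ changes by at most $K^i\varepsilon$. Sources do not change, and by induction the input of $v$ changes by at most
$$M^2K^{i-1}\varepsilon+M^2\varepsilon+\varepsilon\le 3M^2K^{i-1}\varepsilon\le 1/M .$$
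So the input of a gate stays in $J_v$, and the output changes by at most $3M^3K^{i-1}\varepsilon+\varepsilon\le K^i\varepsilon$. Hence the final error is at most $2^{-m}$, and each inserted circuit is used only where its Lipschitz-bound holds.

The source and the sink of an inserted circuit now compute weighted sums, which we absorb into their successors. Each resulting weight or threshold involves edges from at most one source of $C$. It is therefore a multilinear polynomial, with coefficients $0,\pm1$, in polynomially many fractions $p_i/q_i$ with moderate $p_i,q_i$. Its numerator and denominator are at most $\prod_i(|p_i|+|q_i|)$, which is moderate. □

We use the proposition in two ways. Applied to the circuit to be simulated, it reduces Theorem 1.1 to single gates. Applied with bounded $d$, it lets us compose: condition (ii) holds for any function given, exactly or within $2^{-m}$, by a formula of bounded depth and polynomial size in easy functions, with moderate real coefficients.

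If $x^2$ is easy on all moderate intervals, such formulas may contain products, since $4xy=(x+y)^2-(x-y)^2$. If the same holds for $|x|$, they may contain
$$\max(x,y)=\frac{x+y+|x-y|}2,\qquad \min(x,y)=\frac{x+y-|x-y|}2,\qquad [x]_a^b=\min(\max(x,a),b).$$
Condition (i) and the margin $1/M$ will usually be evident from the formulas.

### 2.1 Approximating Gate Functions by Splines

In this subsection, "easy" refers to spline circuits. The functions $|x|$ and $x^N$, for polynomially bounded $N$, are single gates. So they are easy on every moderate interval.

**Proposition 2.2** *Let $T\ge1$ be polynomially bounded, $M\ge1$ moderate, and $\alpha$ a fixed real number. Then $e^x$ is easy on $[-T,T]$, and $\ln x$ and $x^\alpha$ are easy on $[1/M,M]$.*

**Proof.** The first $N\ge 2eT$ terms of the exponential series have error at most $e^TT^N/N!\le e^T2^{-N}$ on $[-T,T]$. This settles $e^x$.

The Taylor series of $\ln$ at $3/2$ converges geometrically on $[1/2,5/2]$, so $\ln$ is easy there. For $1\le x\le2^\ell$ we have
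$$\ln x=\sum_{j=0}^{\ell-1}\ln\,[2^{-j}x]_1^2 . \tag{1}$$
Indeed, if $2^i\le x\le2^{i+1}$, then the first $i$ terms equal $\ln2$, the next is $\ln(2^{-i}x)$, and the others vanish. To cover $[1/M,M]$, take $2^\ell\ge M^2$ and write $\ln x=\ln(Mx)-\ln M$.

Finally $x^\alpha=\exp(\alpha\ln x)$, and $\alpha\ln x$ is polynomially bounded on $[1/M,M]$. □

**Lemma 2.1** *Each function $\gamma$ of Theorem 1.1 satisfies $\{\gamma\}\le$ splines.*

**Proof.** Consider a gate in a $\{\gamma\}$-circuit as in Definition 1.4. Its inputs form a continuous image of the cube and are bounded by $2^{3s}+2^s$, so they form a moderate interval. Extend this interval by $1/2$ at both ends, and call the result $J$.

By Definition 1.2, $\gamma$ satisfies (i) on $J$, and $J$ has distance at least $1/2$ from every point where $\gamma$ is undefined. By Proposition 2.1 it suffices to verify (ii) on $J$. We use Proposition 2.2.

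**(a)** The outputs are at most $2^s$, so $J\subseteq(-\infty,s+1]$. There $\exp([x]_{-m}^{s+1})$ is within $e^{-m}$ of $e^x$.

**(b)** Here $J\subseteq[1/2,\infty)$, so Proposition 2.2 applies directly.

**(c)** Write $\gamma=p/q$ in lowest terms. At distance at least $1/2$ from the real zeros of $q$, the polynomial $q^2$ is bounded below by a positive constant. Use $\gamma=pq\cdot(q^2)^{-1}$.

**(d)** On its domain, which may include negative numbers, the root equals $|x|^\alpha$ or $x|x|^{\alpha-1}$. Replace $|x|$ by $\max(|x|,\delta)$. If $\alpha<0$, then $\delta=1/2$ changes nothing on $J$. If $\alpha>0$, then $\delta=2^{-m/\alpha}$ causes an error of at most $\delta^\alpha=2^{-m}$.

**(e)** The function $(1+\exp(-[x]_{-m}^{m}))^{-1}$ is within $e^{-m}$ of $\sigma(x)$. □

### 2.2 Approximating Monomials

**Definition 2.2** *A gate function $\gamma$ is regular if, for some integer $b$ and one choice of sign, the function $y\mapsto\gamma(b\pm y)$ on $y>0$ is not a polynomial and has a holomorphic extension to $\operatorname{Re}z>0$ that is $O((1+|z|)^c)$ for some integer $c\ge0$.*

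All functions of Theorem 1.1 are regular. The extensions are
$$e^{-z},\qquad \ln(1+z),\qquad \gamma(b+z),\qquad (1+z)^\alpha,\qquad \frac1{1+e^{1+z}},$$
where in the rational case $b-1$ exceeds the modulus of every pole.

Let $\gamma$ be regular. The substitution $b\pm y$ only changes signs and thresholds in a circuit, so we may assume that $\gamma$ itself has the extension. Cauchy's estimate on the circle $|z-y|=y/2$ gives a constant $A$ with
$$|\gamma^{(N)}(y)|\le A\,2^N N!\;y^{c-N}\qquad(y\ge1,\ N\ge0). \tag{2}$$
Since $\gamma$ is analytic and not a polynomial, none of its derivatives vanishes identically on $[4,\infty)$. Hence, for $g=\gamma^{(c+1)}$, there are constants $a\ge4$ and $B$ with
$$g(a)\ne0\qquad\text{and}\qquad |g(y)|\le B/y\quad(y\ge1). \tag{3}$$

We also need the mean value formula for finite differences. For a smooth real function $f$,
$$\Delta_t^Nf(y):=\sum_{j=0}^N(-1)^{N-j}\binom Nj f(y+jt)=t^Nf^{(N)}(\xi) \tag{4}$$
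for some $\xi$ between $y$ and $y+Nt$. This holds because the sum equals $t^N$ times the average of $f^{(N)}(y+t\theta_1+\dots+t\theta_N)$ over $\theta\in[0,1]^N$.

**Proposition 2.3** *Let $M\ge4$ be moderate and let the integer $N\ge1$ be polynomially bounded. Then $g$ is $\{\gamma\}$-easy on $[3,M]$, and $x^N$ is $\{\gamma\}$-easy on $[-M,M]$.*

**Proof.** By (2), $\gamma$ and its derivatives of polynomially bounded order are moderate on $[1,M+2]$. In particular $\gamma$, being a single gate, is easy on $[2,M+1]$.

*A tiny step.* Let $|x|\le M$, $3\le y\le M$ and $0<\delta\le1/(2NM)$. By (4),
$$\left|\delta^{-N}\Delta_{\delta x}^N\gamma(y)-x^N\gamma^{(N)}(y)\right|\le\delta\cdot NM^{N+1}\max_{[2,M+1]}|\gamma^{(N+1)}| . \tag{5}$$
The factor after $\delta$ is moderate, so a moderate $1/\delta$ makes the error at most $2^{-m}$. The difference quotient is a combination of $N+1$ gates $\gamma(y+j\delta x)$ with moderate coefficients, and their inputs lie in $[5/2,M+1/2]$.

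Taking $x=1$ and $N=c+1$ shows that $g$ is easy. Fixing $y$ instead, and dividing by $\gamma^{(N)}(y)$, shows that $x^N$ is easy, provided that some moderate $y\ge3$ makes $1/\gamma^{(N)}(y)$ moderate. (We enlarge $M$ to exceed this $y$.) For the finitely many $N\le c+1$, any fixed $y\ge3$ with $\gamma^{(N)}(y)\neq0$ will do.

*A huge step.* For $N=c+1+\ell$ with $\ell\ge1$, take $t=2^{\ell+1}B/|g(a)|$. In $\Delta_t^\ell g(a)$, the term $j=0$ has absolute value $|g(a)|$. By (3), the other terms together contribute at most $2^\ell B/t=|g(a)|/2$. So (4) yields $y\in[a,a+\ell t]$ with
$$|\gamma^{(N)}(y)|=|g^{(\ell)}(y)|\ge\frac{|g(a)|}{2t^\ell}.$$
Both $a+\ell t$ and $t^\ell$ are moderate, as required. □

## 3 Equivalence with splines

We now build $|x|$ from monomials and a decaying function $h$. Recall the binomial series
$$(1-t)^{-1/2}=\sum_{i\ge0}\lambda_it^i\quad(0\le t<1),\qquad \lambda_i=4^{-i}\binom{2i}{i}\in(0,1].$$

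**Lemma 3.1** *Let $h:\mathbb R\to\mathbb R$ be continuous, without zeros in $[-1,1]$, and such that $|h(u)|\le\frac12\min(1,1/|u|)$. Put $\eta=\frac12\min_{[-1,1]}h^2$ and, for $\ell\ge1$,*
$$S(x)=\sum_{j=0}^{\ell}2^jx\;h(2^jx)^2,\qquad R(x)=x\,S(x)\sum_{i=0}^{\ell-1}\lambda_i\bigl(1-S(x)^2\bigr)^i .$$
*Then $0\le|x|-R(x)\le2^{-\ell}+\eta^{-2}(1-\eta^2)^\ell$ for all $x\in[-1,1]$.*

**Proof.** No term of $S(x)$ has the sign opposite to $x$. The term with $u=2^jx$ is at most $\frac14\min(|u|,1/|u|)$ in absolute value. The terms with $|u|\le1$ and those with $|u|>1$ are therefore each dominated by a geometric series of sum $1/2$. Thus $xS(x)\ge0$ and $|S(x)|\le1$.

If $S(x)\ne0$, then $R(x)$ is a partial sum of a series of nonnegative terms whose value is $xS(x)/|S(x)|=|x|$. If $S(x)=0$, then $R(x)=0$. In both cases $0\le R(x)\le|x|$, which settles the case $|x|\le2^{-\ell}$.

For larger $|x|$, one of the numbers $2^j|x|$ lies in $[1/2,1]$, so $|S(x)|\ge\eta$. The omitted tail of the series is then at most $\sum_{i\ge\ell}(1-\eta^2)^i=\eta^{-2}(1-\eta^2)^\ell$. □

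**Theorem 3.1** *Let $h:\mathbb R\to\mathbb R$ be a fixed continuous function with $h(0)\ne0$ and $h(u)=O(1/|u|)$ as $|u|\to\infty$. If $h$ and all monomials of polynomially bounded degree are $\Gamma$-easy on every moderate interval, then splines $\le\Gamma$.*

**Proof.** After its argument and its values are scaled by constants, $h$ satisfies the hypotheses of Lemma 3.1. For polynomially bounded $\ell$, the formula for $R$ has bounded depth, polynomial size and moderate coefficients. Its error decreases exponentially in $\ell$. Since $|x|=M\,|x/M|$, the function $|x|$ is easy on every moderate interval $[-M,M]$.

Now consider a gate $\pi$ in a spline circuit as in Definition 1.4, with pieces $p,q$ and knot $\xi$. If $p=q$, we may take $\xi=0$. Otherwise $\xi$ is a zero of $p-q$, whose nonzero coefficients have absolute values in $[2^{-2s},2^{s+1}]$. In both cases $|\xi|\le1+2^{3s+1}$ is moderate. The identity
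$$\pi(x)=p(\min(x,\xi))+q(\max(x,\xi))-p(\xi)$$
shows that $\pi$ is easy on every moderate interval. All gate inputs are moderate, so Proposition 2.1 gives the simulation. □

**Proof of Theorem 1.1.** Lemma 2.1 gives $\{\gamma\}\le$ splines. For the converse, $\gamma$ is regular, so we may put $h(u)=g(a+u^2)$. By (3), $h(0)\ne0$ and $|h(u)|\le B/(a+u^2)$. By Proposition 2.3 and $a\ge4$, the monomials and $h$ are $\{\gamma\}$-easy on every moderate interval. Theorem 3.1 gives splines $\le\{\gamma\}$. □

The proof is complete. The following remarks relate it to other statements in [DS].

**Remark 3.1** For $h(u)=1/(2+2u^2)$, the function $R$ is rational of degree $O(\ell^2)$. So Lemma 3.1 alone approximates $|x|$ on $[-1,1]$ by rational functions of degree $N$ with error $e^{-\Omega(\sqrt N)}$. This is the rate of (Newman, 1964), up to the constant in the exponent. The construction in [DS] needs a polynomially larger degree.

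**Remark 3.2** [DS] prove splines $\le\Gamma$ for every class that they call *powerful*. This also follows from Theorem 3.1, because such a class has the following two properties.

First, some function $g$ with $|g(x)-g(x+\varepsilon)|=O(\varepsilon/x^2)$ for $x\ge1$, $\varepsilon\ge0$, and with $0<\int_0^\infty g(1+u^2)\,du<\infty$, is easy on every moderate interval $[1,M]$. Summing over unit steps gives $g(x)=g(\infty)+O(1/x)$. The integral condition forces $g(\infty)=0$ and $g(a)\ne0$ for some $a>1$. Hence $h(u)=g(a+u^2)$ qualifies.

Second, some $\gamma\in\Gamma$ is analytic at a point $\beta$, and for each $i\ge2$ there is an $N\in[i,i^{O(1)}]$ with $|\gamma^{(N)}(\beta)|\ge2^{-N^{O(1)}}$. (To operate gates around $\beta$, Definition 1.2 requires $\gamma$ to be Lipschitz on a neighborhood of $[\beta-1,\beta+1]$. We assume this, as [DS] tacitly do.) By Cauchy's estimate near $\beta$, the tiny step at $y=\beta$ shows that $x^N$ is easy. The tiny step with $x=1$, applied to this monomial in place of $\gamma$, yields its derivatives and hence all lower powers.

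**Remark 3.3** Without a bound on the fan-in, $\{\sigma\}\le$ splines would fail for the size-2 circuit $\sigma(x_1+\dots+x_n)$.

To see this, fix a size and a Lipschitz-bound $L$ for the spline circuit. Only finitely many splines are then available, and each nonconstant one tends to $\pm\infty$ in some direction. A gate that reads $r$ sources with nonzero weights receives inputs beyond both $r/L-O(1)$ and $-r/L+O(1)$. Its outputs lie in $[-L,L]$, so only $O(1)$ sources feed nonconstant gates.

Set these sources to $0$ and all others to $t$. The spline circuit becomes affine in $t$, while the target becomes $\sigma((n-O(1))t)$. For large $n$, no affine function is within $1/4$ of this on $[-1,1]$.

## 4 Conclusions and Open Problems

Monomials and one decaying function suffice to simulate splines, and every regular gate function supplies both through finite differences. No arithmetic property of the Taylor coefficients is involved, so irrational exponents and coefficients need no special treatment. The same proof shows that splines are simulated by $\arctan x$ and by $\ln(1+e^x)$, which are regular as well.

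We leave two questions.

- What is the smallest factor in depth with which each gate function of Theorem 1.1 simulates splines?
- Regularity constrains a gate function only on a half-line. Is there a comparably simple condition that characterizes equivalence with splines?

## References

BEIGEL, R., REINGOLD, N., and SPIELMAN, D. (1995), PP is closed under intersection, *J. Comput. System Sci.*, 50, pp. 191–202.

BJÖRCK, Å., and BOWIE, C. (1971), An iterative algorithm for computing the best estimate of an orthogonal matrix, *SIAM J. Numer. Anal.*, 8, pp. 358–364.

BOULLÉ, N., NAKATSUKASA, Y., and TOWNSEND, A. (2020), Rational neural networks, arXiv:2004.01902.

DASGUPTA, B., and SCHNITGER, G. (1993), The power of approximating: a comparison of activation functions, *in* "Advances in Neural Information Processing Systems 5", pp. 615–622.

[DS] DASGUPTA, B., and SCHNITGER, G., Efficient approximation with neural networks: a comparison of gate functions, *manuscript*.

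DE RYCK, T., LANTHALER, S., and MISHRA, S. (2021), On the approximation of functions by tanh neural networks, arXiv:2104.08938.

KRATSIOS, A., BRUGIAPAGLIA, S., KIM, B. J., COUSINS, G., and SÁEZ DE OCÁRIZ BORDE, H. (2026), Algorithmic foundations of deep learning: complexity-theoretic rates and a characterization of universal approximation, arXiv:2606.26705.

LEBESGUE, H. (1898), Sur l'approximation des fonctions, *Bull. Sci. Math.*, 22, pp. 278–287.

NEWMAN, D. J. (1964), Rational approximation to $|x|$, *Michigan Math. J.*, 11, pp. 11–14.

PINKUS, A. (1999), Approximation theory of the MLP model in neural networks, *Acta Numerica*, 8, pp. 143–195.

TANG, M., and TOWNSEND, A. (2026), Rational neural networks have expressivity advantages, arXiv:2602.12390.

TELGARSKY, M. (2017), Neural networks and rational functions, arXiv:1706.03301.

ZHANG, S., LU, J., and ZHAO, H. (2024), Deep network approximation: beyond ReLU to diverse activation functions, *J. Mach. Learn. Res.*, 25; arXiv:2307.06555.
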